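# A Short Convergence Proof for Federated Learning with Quantization and Bit Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning (FL) over wireless links must cope with quantized gradients, bit errors and absent clients. Kandelusy, Brinton and Kim stated a convergence bound covering all three effects. We give a proof that consists of one completed square and one variance estimate. It uses their assumptions ($L$-smooth, lower-bounded losses with bounded data variance) and allows any learning rate up to $1/(2L)$. In the resulting bound, the mean norm of the channel error has coefficient $2G$, where $G$ bounds the gradient norm along the run, and no other term exceeds its counterpart in theirs. Their printed bound follows whenever $G\le2$. This restriction is absent from their statement but cannot be removed: for every $G>2$ we give a counterexample with a bit error rate slightly below $1/2$.**

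***Index Terms*—Federated learning, stochastic quantization, bit errors, partial participation, convergence analysis.**

## I. Introduction

Federated learning lets many clients train one model while their data stay local [2]. Over a wireless uplink, the server receives only an approximation of the gradient. Some clients do not transmit, the others round their gradients to a few bits, and the channel flips some of those bits.

These impairments have been studied in several combinations. Unbiased stochastic quantization was analyzed in [3]. Quantization together with transmission outage was treated in [4], and the effect of the downlink bit error rate (BER) in [5]. In optimization, the usual route to a non-convex guarantee is to sum a one-step descent inequality [6]. Such inequalities are available for arbitrary gradient estimates [7] and for estimates with bounded bias and noise [8].

Kandelusy, Brinton and Kim [1] let the server keep corrupted updates. Their main result, [1, Eqs. (24)–(25)], bounds the average squared gradient norm in terms of data variance, quantization error and channel error. Their derivation conditions on each of the $2^N-1$ participation patterns of the $N$ clients and defers the main estimate to an appendix of a longer version.

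Our argument uses the standard completed square of [7], [8], but leaves the channel error outside the square. The contributions are as follows.

- **Short proof:** Under the assumptions of [1], two displayed calculations give a convergence bound for every learning rate $\eta\le1/(2L)$. No outside lemma is used.
- **Recovery of the printed bound:** The main bound of [1] follows term by term when the gradient norm is at most $2$. For larger gradients, it holds after one coefficient is changed.
- **Exact range:** For every gradient bound above $2$, the printed bound fails on a two-client example with BER near $1/2$. It therefore cannot be proved unconditionally, and our replacement coefficient is optimal.

## II. System Model

### A. Federated Learning

We use the model of [1]. The clients have differentiable losses $F_n:\mathbb R^Z\to\mathbb R$, and the objective is $F=\frac1N\sum_{n=1}^NF_n$. The initial model $w^0$ satisfies $\mathbb E|F(w^0)|<\infty$. All norms are Euclidean. Step $t\ge1$ proceeds as follows.

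**Participation:** A nonempty random set $S_t$ of clients is active, with $\Pr(S_t=S)=\pi(S)$. The law $\pi$ is arbitrary and may come from a BER threshold.

**Local gradients:** The clients receive $w^{t-1}$ without error. We write
$$g_n^t=\nabla F_n(w^{t-1}),\qquad g^t=\nabla F(w^{t-1}).$$

**Quantization:** Each active client rounds $g_n^t$ entrywise to a vector $q_n^t$. As the quantizer of [1] requires, the magnitude of each entry $x$ lies between two consecutive levels $\ell<\ell'\le\Delta_{\max}$. Given $w^{t-1}$ and $S_t$, the entry becomes $\operatorname{sign}(x)\ell'$ with probability $(|x|-\ell)/(\ell'-\ell)$, and $\operatorname{sign}(x)\ell$ otherwise.

### B. Transmission and Fusion

The rounded entries are sent as binary words of fixed length. The server decodes the words and averages the resulting vectors. Let $\delta^t$ be the change in this average caused by bit errors. Then
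$$w^t=w^{t-1}-\eta\,(m^t+\delta^t),\qquad m^t=\frac1{|S_t|}\sum_{n\in S_t}q_n^t,\tag{1}$$
where $\eta>0$. This is [1, Eq. (14)]. The relay nodes and the fusion rule enter the update only through $\delta^t$ and $S_t$.

## III. Convergence Analysis

### A. Preliminaries

*1) Bit errors:* There are finitely many words, so $m^t$ and $\delta^t$ are bounded. Nothing else is required of $\delta^t$. It may be biased and may depend on the transmitted words.

*2) Quantization error:* Let $\mathbb E_t$ denote expectation given $w^{t-1}$ and $S_t$. A rounded magnitude has conditional mean $\ell+(\ell'-\ell)\frac{|x|-\ell}{\ell'-\ell}=|x|$. Hence
$$\mathbb E_t\,q_n^t=g_n^t\qquad(n\in S_t).\tag{2}$$

### B. Assumptions

The following are the three assumptions of [1]. They hold for all $n$, $u$ and $v$.

**Assumption 1:** $F_n(u)\ge\underline F>-\infty$.

**Assumption 2:** $F_n(v)\le F_n(u)+\langle\nabla F_n(u),v-u\rangle+\frac L2\|v-u\|^2$.

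**Assumption 3:** $\|\nabla F_n(u)-\nabla F(u)\|\le\mathcal D_n$.

In [1], Assumption 3 is written with an expectation, which has no effect at a fixed point $u$. Averaging over $n$ shows that $F$ also satisfies Assumptions 1 and 2.

Let $G$ be any constant with $\|g^t\|\le G$ almost surely for all $t$. Its existence is not an extra assumption. Some client is always active and has its gradient in the quantizer range, so $G=\sqrt Z\Delta_{\max}+\max_n\mathcal D_n$ works. Since the gradients and steps are bounded, Assumptions 1 and 2 make all expectations below finite.

### C. Convergence Bound

Define the initial gap $A=\mathbb EF(w^0)-\underline F\ge0$, and set
$$D=\mathbb E\Big[\frac1{|S_t|}\sum_{n\in S_t}\mathcal D_n^2\Big],\qquad Q_t=\mathbb E\Big[\frac1{|S_t|}\sum_{n\in S_t}\|q_n^t-g_n^t\|^2\Big].$$
The $\pi$-weighted sums in [1] are these expectations, and those of $\|\delta^t\|$ and $\|\delta^t\|^2$, written out by conditioning on $S_t$. For example, $D=\sum_S\frac{\pi(S)}{|S|}\sum_{n\in S}\mathcal D_n^2$.

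In this notation, the main bound of [1], stated there for $\eta L=1/8$, is
$$\frac1T\sum_{t=1}^T\mathbb E\|g^t\|^2\le\frac{4A}\eta+D+\frac1T\sum_{t=1}^T\Big(2Q_t+\mathbb E\|\delta^t\|^2+4\,\mathbb E\|\delta^t\|\Big).\tag{3}$$
We read the terminal loss value in [1] as the lower bound $\underline F$; Remark 4 treats the other reading. The one-step bound that precedes it, [1, Eq. (23)], is
$$\frac\eta4\mathbb E\|g^t\|^2\le\mathbb E\big[F(w^{t-1})-F(w^t)\big]+\frac\eta2(D+Q_t)+\frac\eta4\mathbb E\|\delta^t\|^2+\eta\,\mathbb E\|\delta^t\|.\tag{4}$$

**Theorem 1:** *Under Assumptions 1–3 and $2\eta L\le1$, every step satisfies*
$$\frac\eta2\mathbb E\|g^t\|^2\le\mathbb E\big[F(w^{t-1})-F(w^t)\big]+\frac\eta2(D+Q_t)+\eta^2L\,\mathbb E\|\delta^t\|^2-\eta\,\mathbb E\langle g^t,\delta^t\rangle,\tag{5}$$
*and for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|g^t\|^2\le\frac{2A}{\eta T}+D+\frac1T\sum_{t=1}^T\Big(Q_t+2\eta L\,\mathbb E\|\delta^t\|^2+2G\,\mathbb E\|\delta^t\|\Big).\tag{6}$$
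*In particular, (3) holds if $G\le2$. For every $G$, it holds with $4\,\mathbb E\|\delta^t\|$ replaced by $2G\,\mathbb E\|\delta^t\|$.*

*Proof:* We omit the superscript $t$ on $g,g_n,q_n,m,\delta$. Apply Assumption 2 to the step (1), and use $\|m+\delta\|^2\le2\|m\|^2+2\|\delta\|^2$ and $\eta^2L\le\eta/2$:
$$\begin{aligned}F(w^t)-F(w^{t-1})&\le-\eta\langle g,m+\delta\rangle+\frac\eta2\|m\|^2+\eta^2L\|\delta\|^2\\&=\frac\eta2\|m-g\|^2-\frac\eta2\|g\|^2-\eta\langle g,\delta\rangle+\eta^2L\|\delta\|^2.\end{aligned}\tag{7}$$
Convexity of the squared norm, followed by (2), gives
$$\mathbb E_t\|m-g\|^2\le\frac1{|S_t|}\sum_{n\in S_t}\mathbb E_t\|q_n-g\|^2=\frac1{|S_t|}\sum_{n\in S_t}\Big(\|g_n-g\|^2+\mathbb E_t\|q_n-g_n\|^2\Big).\tag{8}$$
Thus $\mathbb E\|m-g\|^2\le D+Q_t$ by Assumption 3, and taking expectations in (7) proves (5).

For (6), use $-\langle g,\delta\rangle\le G\|\delta\|$, sum (5) over $t$, and divide by $\eta T/2$. The loss terms telescope to at most $A$. The last two claims follow by comparing (6) with (3) term by term. ∎

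The theorem covers the range $4\eta L<1$ of [1, Lemma 3]. It also halves the quantization term of (3) and makes the initial gap decay as $1/T$.

**Remark 1 (the one-step bound):** Suppose $4\eta L\le1$, so that $\eta^2L\le\eta/4$. Three consequences can be read off from (5).

- If $G\le1$, then (4) holds as printed, even with its left side doubled.
- If $\mathbb E_t\delta^t=0$ for all $t$, the last term of (5) vanishes. Both (3) and (4) then hold as printed, for every $G$.
- In all cases, $-\langle g,\delta\rangle\le\frac14\|g\|^2+\|\delta\|^2$ gives (4) with its last norm squared. Averaging yields a bound free of $G$:
$$\frac1T\sum_{t=1}^T\mathbb E\|g^t\|^2\le\frac{4A}{\eta T}+2D+\frac1T\sum_{t=1}^T\big(2Q_t+5\,\mathbb E\|\delta^t\|^2\big).$$

**Remark 2 (comparison with earlier proofs):** The derivation in [1, Eq. (21)] leaves an inner product and a second moment to be estimated for each participation pattern. Inequality (7) holds for each outcome and merges their channel-free parts before any expectation is taken. Only (8) remains, and it needs no independence between clients. This comparison is with the derivation printed in [1]; the appendix of its longer version was not available to us.

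The shortest general route we know is [7, Lemma 2]. For any direction $v$ and $g=\nabla F(w)$, it states
$$F(w-\eta v)\le F(w)-\frac\eta2\|g\|^2-\frac\eta2(1-\eta L)\|v\|^2+\frac\eta2\|v-g\|^2.$$
With $v=m+\delta$, one still needs (8), and must also separate $\delta$ from $m-g$ inside the last square. Doing this by Young's inequality makes the coefficient of $D$ larger than $1$, so it does not give (3). The same cross term arises in [8, Lemma 2], where the participation and channel biases share one square. Completing the square in $m$ alone avoids this cross term. The other ingredients of our proof are standard.

## IV. Sharpness

This section is not needed for the proof above. It shows that the restriction $G\le2$ comes from the statement (3) itself.

**Proposition 1:** *For every $G>2$, there is an instance with two convex scalar losses satisfying Assumptions 1–3, with $\eta L=1/8$ and $\sup|F'|=G$, for which (3) fails at some $T$. Its channel flips bits independently with a probability $\epsilon<1/2$.*

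*Proof:* Let $h$ be the Huber function, equal to $w^2/2$ for $|w|\le1$ and to $|w|-\frac12$ otherwise. It is also used in [8], to show that biased gradient descent can diverge. For $0<a<G$, set
$$F_1=ah,\qquad F_2=(2G-a)h,\qquad F=Gh,\qquad w^0=0.$$
The assumptions hold with $\underline F=0$, $L=2G-a$ and $\mathcal D_1=\mathcal D_2=G-a$. Take $\eta=1/(8L)$ and $S_t=\{1\}$. Then $A=0$ and $D=(G-a)^2$. The quantizer has the fixed levels $0$ and $a$, and each word consists of a sign bit and a magnitude bit.

First let $\epsilon=1/2$. The decoded value is then independent of the past and of the transmitted word. It equals $-a,0,a$ with probabilities $\frac14,\frac12,\frac14$. Hence $w^t$ is a symmetric random walk, and $\Pr(|w^t|<1)\to0$ by the central limit theorem.

When $|w^{t-1}|\ge1$, we have $|g^t|=G$, and $g_1^t=\pm a$ is quantized exactly. In that case $|\delta^t|$ equals $0,a,2a$ with probabilities $\frac14,\frac12,\frac14$. The gradients and errors are bounded, so
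$$\mathbb E|g^t|^2\to G^2,\qquad Q_t\to0,\qquad\mathbb E|\delta^t|\to a,\qquad\mathbb E|\delta^t|^2\to\tfrac32a^2.$$
As $T\to\infty$, the left side of (3) tends to $G^2$, and the right side tends to
$$(G-a)^2+\tfrac32a^2+4a=G^2-a\big(2G-4-\tfrac52a\big).\tag{9}$$
For $a=(G-2)/2$, this is less than $G^2$. Thus (3) fails at some finite $T$.

For that $T$ there are finitely many outcomes, and both sides of (3) are polynomials in $\epsilon$. The strict violation therefore persists for $\epsilon$ slightly below $1/2$. ∎

**Remark 3 (the constants):** Replace the coefficient $4$ of $\mathbb E\|\delta^t\|$ in (3) by any $\kappa<2G$. Then (9) becomes $G^2-a(2G-\kappa-\frac52a)$, which is below $G^2$ for small $a$. So the coefficient $2G$ in Theorem 1 cannot be lowered.

Averaging (4) produces $2D$ where (3) has $D$, but this change alone does not repair the bound. For $G=32$, $a=16$ and $\epsilon=1/2$, the right side with $2D$ tends to $960$, while the left side tends to $1024$. Hence (4) also fails without a restriction.

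**Remark 4 (other readings):** The text of [1] identifies the terminal value in (3) with $\mathbb EF(w^T)$. Taken literally, this makes the bound false for every $G>0$. Indeed, in the example with $\epsilon=1/2$ we have $\mathbb EF(w^T)\to\infty$, so the right side tends to $-\infty$. Bound (6) remains valid with $A=\mathbb EF(w^0)-\mathbb EF(w^T)$, by the same proof.

Also, [1] describes Assumption 2 as Lipschitz continuity of the losses. The losses in the example are $L$-Lipschitz as well, so adding that condition does not restore (3).

## V. Conclusion

Under the assumptions of [1] and for $\eta\le1/(2L)$, one completed square and one variance estimate bound the joint effect of quantization, bit errors and partial participation. The argument gives the printed bound of [1] when the gradient norm is at most $2$, and a corrected bound with the optimal coefficient $2G$ in general. The threshold $2$ is exact when all bit error rates below $1/2$ are allowed.
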